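\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{The limits of low-rank based testing for gene-gene interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interactions between two sets of markers form a $p\times q$ matrix, and it has been proposed to gain detection power by assuming that this matrix has a small rank $r$. For a matrix-covariate with independent normal entries and known error variance, the rank is known not to affect the minimax detection rate. We show that interactions behave differently. Consider independent sub-Gaussian markers with known laws, unrestricted main effects, and normal errors of unknown variance, with $q\le p$, $r\log p\le\sqrt n$ and $\log p\le n^{1/5}$. If the markers are bounded away from being binary, as genotypes are, the smallest fraction of variance detectable from $n$ subjects is of order
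\[
\min\{\sqrt{pq}/n,\ \sqrt{q/n},\ \sqrt r\,n^{-1/4}\}.
\]
Binary markers have a different rate. We determine it up to constants, except for ranks just below the square root of the number of markers, where a factor of at most $\sqrt{\log p}$ remains. One polynomial-time test, which does not use $r$, gives the upper bounds. For non-binary markers, we also prove that the rank has no effect on the rate once the errors have an unknown sub-exponential law.
\end{abstract}

\section{Introduction}

Studies of gene-gene interactions (G$\times$G) relate a trait $Y$ to the pairwise products of two sets of markers, $G=(g_1,\ldots,g_p)^T$ and $E=(e_1,\ldots,e_q)^T$. These products form the matrix-covariate $M=GE^T$. For a continuous trait, the usual model is
\begin{equation}\label{model}
Y=\gamma+\xi_G^TG+\xi_E^TE+G^T\eta E+\sigma\varepsilon,
\qquad \varepsilon\sim N(0,1),
\end{equation}
and one tests $H_0:\eta=0$ from $n$ independent subjects. The variance component test GESAT of Lin \emph{et al}.\ (2013) treats the $pq$ entries of $\eta$ as unstructured. Hung and Jou (2019) instead fit $\eta$ with rank $r$, which leaves $r(p+q-r)$ interaction parameters, and report higher power in simulations. Their proposal leads to two questions:
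\begin{enumerate}
\item[(Q1)] How weak an interaction can the best test detect when $\rank(\eta)\le r$?
\item[(Q2)] If the rank helps, which feature of the model makes it help?
\end{enumerate}

The closest earlier result is due to Carpentier and Nickl (2015). They take $M$ to be a $d\times d$ matrix of independent standard normal variables, with $\sigma=1$ known. The detection boundary for $\|\eta\|_F^2$ is then $\min\{d/n,n^{-1/2}\}$ for every rank $r=o(d)$. This equals the boundary of Ingster, Tsybakov, and Verzelen (2010) for $d^2$ unstructured coefficients, so the rank brings no gain in rate. The result does not cover G$\times$G, because the $pq$ entries of $GE^T$ are functions of only $p+q$ variables. Cai and Zhang (2015) study such rank-one designs, but for estimation.

Geneticists have long used the product structure in other ways. An interaction can make the variance of the trait depend on a marker (Par\'e \emph{et al}., 2010), although this effect can cancel (Struchalin \emph{et al}., 2010). It can also make the trait non-normal (Molenaar and Boomsma, 1987). Our test uses both ideas. The aim of this study is to answer (Q1)--(Q2) by proving how much information these effects carry, and that no test can extract more. To our knowledge, the rank-dependent rates below and their lower bounds are new.

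Section~2 states the detection boundary. Section~3 describes the test and the least favorable alternatives, and Section~4 concludes. All proofs are in the Appendix.

\section{The Detection Boundary for $\eta$}

\subsection{Model specification}

Label the two sets so that $2\le q\le p$, and let $1\le r\le q$. The error is independent of the markers. The parameters $\gamma$, $\xi_G$, $\xi_E$ and $\sigma>0$ are unknown and unrestricted. Write $\kappa_j$ for the $j$-th cumulant, and for a standardized marker $x$ put
\[
\omega(x)=\E\big[\{x^2-\kappa_3(x)x-1\}^2\big].
\]
This vanishes exactly when $x$ takes two values. It equals $2$ for a normal marker, and $1$ for a Hardy--Weinberg genotype of any allele frequency. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The $p+q$ markers are independent and have known laws. Each marker $x$ has mean $0$ and variance $1$, and $\E e^{\lambda x}\le e^{K^2\lambda^2/2}$ for all real $\lambda$.
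\item[(A2)] Each of $G$ and $E$ is either \emph{binary}, meaning that all its markers take two values, or \emph{non-binary}, meaning that all its markers have $\omega(x)\ge\omega_0>0$.
\end{enumerate}
The markers need not be symmetric or identically distributed.

The effect size is the fraction of variance due to interactions,
\[
h=\|\eta\|_F^2/\Var(Y).
\]
Fix $\alpha\in(0,1)$. The \emph{detection boundary} $h_r^*$ is the infimum of those $t\in(0,1]$ for which some test satisfies
\[
\sup_{\eta=0}P(\text{reject})+
\sup_{\rank(\eta)\le r,\ h\ge t}P(\text{accept})\le\alpha .
\]
An empty supremum is zero, so $h_r^*\le1$. The value $h_q^*$ is the boundary without a rank assumption. Positive constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $(\alpha,K,\omega_0)$. We always take $n\ge n_0$.

\subsection{Minimax rates}

Let $V=\sqrt{q/n}$ if $E$ is non-binary, and $V=\sqrt{rq/n}$ if $E$ is binary. For a function $\ell$, define
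\[
H_E=\frac{r\sqrt{p\,\ell(q)}}{n}\,1\{E\text{ is binary}\},\qquad
H_G=\frac{r\sqrt{q\,\ell(p)}}{n}\,1\{G\text{ is binary}\},
\]
\begin{equation}\label{rate}
\rho(\ell)=\min\Big\{1,\ \frac{\sqrt{pq}}{n},\ V+H_E,\
\frac{\sqrt r}{n^{1/4}}+H_E+H_G\Big\}.
\end{equation}
We use the two functions $\ell_-(d)=\log(1+d/r^2)$ and $\ell_+(d)=\log(1+d)$.

\begin{thm}\label{thm.main}
Assume model~(\ref{model}), (A1)--(A2), $\log p\le n^{1/5}$ and $r\log p\le\sqrt n$. Then
\[
c\,\rho(\ell_-)\le h_r^*\le C\rho(\ell_+).
\]
In particular, if both sets are non-binary,
\[
h_r^*\asymp\min\Big\{\frac{\sqrt{pq}}{n},\ \sqrt{\frac qn},\
\frac{\sqrt r}{n^{1/4}}\Big\}.
\]
\end{thm}

For a binary set of size $d$, the choice between $\ell_-$ and $\ell_+$ affects only constants when $r\le d^{a}$ for a fixed $a<1/2$; the constants then depend on $a$. The same holds when $r\ge\sqrt d$, since the corresponding term $H_E$ or $H_G$ is then at least $c\sqrt{pq}/n$. In between, the bounds differ by a factor of at most $C\sqrt{\log p}$.

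Hung and Jou (2019) recommend choosing $r$ so that $n$ is several times the number of parameters. This forces $p\le n$, where the type of marker turns out not to matter.

\begin{cor}\label{cor.gain}
Under the assumptions of Theorem~\ref{thm.main}, if $p\le n$, then
\[
h_r^*\asymp\min\Big\{\frac{\sqrt{pq}}n,\frac{\sqrt r}{n^{1/4}}\Big\}
\qquad\text{and}\qquad
\frac{h_q^*}{h_r^*}\asymp\max\Big\{1,\sqrt{\frac{pq}{r\,n^{3/2}}}\Big\}.
\]
\end{cor}

Counting parameters would suggest a gain of order $\sqrt{q/r}$. In the setting of Corollary~\ref{cor.gain}, however, no test gains more than a constant factor when $n\ge(pq/r)^{2/3}$. For smaller $n$ the gain is real, and it reaches order $n^{1/4}$ at $p=q=n$ and $r=1$.

\begin{rmk}
The type of marker matters greatly when $p>n$. Let $p=q=d\to\infty$, and fix $r$ and a sufficiently small effect size. By Theorem~\ref{thm.main}, $O(\log^5d)$ subjects suffice if both sets are non-binary, whereas order $\sqrt{d\log d}$ is necessary and sufficient if either set is binary. Without a rank assumption the required order is $d$, by Theorem~\ref{thm.test}(a) and Proposition~\ref{prop.diffuse} below.
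\end{rmk}

The next result answers (Q2). When $E$ is non-binary or $p\le n$, any gain in rate depends on knowing the shape of the error law.

\begin{thm}\label{thm.unknown}
Assume (A1)--(A2), and let $\rho_1=\min\{1,\sqrt{pq}/n,\sqrt{q/n}\}$.
\begin{itemize}
\item[(a)] In model~(\ref{model}), let the law of $\varepsilon$ be unknown under both hypotheses, subject to $\E\varepsilon=0$, $\E\varepsilon^2=1$ and $\E e^{|\varepsilon|}\le4$. Then $h_r^*\ge c\rho_1$ for every $r$. If $\log p\le n^{1/5}$, and either $E$ is non-binary or $p\le n$, then $h_r^*\asymp\rho_1$ for every $r$.
\item[(b)] In the logistic model $\operatorname{logit}P(Y=1\mid G,E)=G^T\eta E$, no test of $\eta=0$ against all rank-one $\eta$ with $\|\eta\|_F^2=c\rho_1$ has maximal error probabilities summing to at most $\alpha$.
\end{itemize}
\end{thm}

\section{Detecting $\eta$ at the Boundary}

\subsection{The test statistics and implementation}

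To see how the rank enters, suppose that the markers are normal and there are no main effects. Then
\[
\kappa_4(Y)=6\|\eta^T\eta\|_F^2\ge 6\|\eta\|_F^4/r,
\]
and the left side can be estimated to order $n^{-1/2}$ in any dimension. For other markers the cumulant may cancel. We show that this requires a \emph{hub}, that is, a row or column of $\eta$ with squared norm at least $c\|\eta\|_F^2/r$. A non-binary hub changes the conditional variance of $Y$ and is cheap to find. A binary hub need not change it.

For a non-binary marker, put $x^{[2]}=\{x^2-\kappa_3(x)x-1\}/\omega(x)$. Let $\mu=\sqrt{\log p/n}$, and let $|\cdot|$ denote the Euclidean norm.

\medskip\hrule\smallskip
\noindent\textbf{Combined test}
\smallskip\hrule
\begin{enumerate}
\item Split the data into parts $0,1,2$, each of size $\lfloor n/3\rfloor$. On part $0$, compute the mean $\bar Y$, the standard deviation $\widehat s$ of $Y$, and the average of $x(Y-\bar Y)$ for each marker $x$. Soft-threshold these averages at $C_1\widehat s\mu$, except that those of $E$ are left unchanged if $q\le n$. Call the results $\widehat\xi_G,\widehat\xi_E$, and put
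\[
W=(Y-\bar Y-\widehat\xi_G^TG-\widehat\xi_E^TE)/\widehat s .
\]
\item Form the following features $\Phi$, each with a weight $L$.
\begin{itemize}
\item \emph{Score} ($L=1$): $W\operatorname{vec}(GE^T)$.
\item \emph{Variance} ($L=1$): $W^2q^{-1/2}\sum_ke_k^{[2]}$ if $E$ is non-binary, and $W^2(e_ke_{k'})_{k<k'}$ if $E$ is binary and $q\le\sqrt n$.
\item \emph{Column hubs} ($L=\log(1+q)$): for each $k$, $We_kG$ if $E$ is binary, and $W^2e_k^{[2]}$ otherwise.
\item \emph{Row hubs} ($L=\log(1+p)$): for each $j$, $Wg_jE$ if $G$ is binary, and $W^2g_j^{[2]}$ otherwise.
\end{itemize}
\item Let $\bar\Phi_1,\bar\Phi_2$ be the averages on parts $1$ and $2$, and put $T(\Phi)=\bar\Phi_1^T\bar\Phi_2/|\bar\Phi_1|$, with $0/0=0$.
\item Reject if $T(\Phi)>C_2\sqrt{L/n}$ for some feature, or if the sample fourth cumulant of $W$ on part $1$ exceeds $C_2/\sqrt n$.
\end{enumerate}
\hrule\medskip

\begin{thm}\label{thm.test}
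Assume model~(\ref{model}), (A1)--(A2) and $\log p\le n^{1/5}$, and take $\ell=\ell_+$. For suitable constants $C_1,C_2$, the combined test has type-I error at most $\alpha/2$. Its type-II error is at most $\alpha/2$ whenever $\rank(\eta)\le r$ and one of the following holds:
\begin{itemize}
\item[(a)] $h\ge C\sqrt{pq}/n$;
\item[(b)] $E$ is non-binary and $h\ge C\sqrt{q/n}$;
\item[(c)] $E$ is binary, $q\le\sqrt n$, and $h\ge C(V+H_E)$;
\item[(d)] $r\log p\le\sqrt n$ and $h\ge C(\sqrt r\,n^{-1/4}+H_E+H_G)$.
\end{itemize}
If the cumulant is omitted from Step~4, the type-I error bound and (a)--(b) hold for all the error laws of Theorem~\ref{thm.unknown}(a).
\end{thm}

\subsection{Least favorable alternatives}

Two constructions give the lower bound. The first spreads the interaction over many markers, with random signs. We show that the resulting data cannot be told apart from heteroscedastic noise. If $E$ is binary and $r\ge2$, a main effect and one more rank-one term then cancel the leading part of the heteroscedasticity.

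\begin{prop}\label{prop.diffuse}
Under model~(\ref{model}) and (A1)--(A2), for all $r\le q\le p$,
\[
h_r^*\ge c\min\{1,\ \sqrt{pq}/n,\ V,\ \sqrt r\,n^{-1/4}\}.
\]
\end{prop}

The second construction uses $r$ binary hubs at unknown positions. Each hub flips the sign of a dense linear score in $G$, which leaves the variance of that score unchanged. Unbalanced markers create main effects in this way, so the null hypothesis must also be given random main effects.

\begin{prop}\label{prop.hub}
Assume model~(\ref{model}) and (A1). If $E$ is binary, $p\ge n$ and $r\ell_-(q)\le2\sqrt n$, then
\[
h_r^*\ge c\min\{1,\ r\sqrt{p\,\ell_-(q)}/n\}.
\]
The same holds with $(G,p)$ and $(E,q)$ interchanged.
\end{prop}

\section{Conclusion}

A rank assumption can improve the rate at which G$\times$G is detected, which does not happen in the Gaussian design of Carpentier and Nickl (2015). Theorem~\ref{thm.main} gives the size of the improvement. Its lower bound applies to every test, including those of Hung and Jou (2019). It does not conflict with their simulations, since it leaves constant factors undetermined.

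Our test is designed to attain the rate, and we have not calibrated it for practical use. Its cumulant component relies on normal errors, and Theorem~\ref{thm.unknown} shows that some such assumption is needed. We leave open the logarithmic gap for binary markers with $r$ just below $\sqrt d$, the general rate when $r\log p>\sqrt n$, and the case of dependent markers.

\begin{center}{\large REFERENCES}\end{center}
\begin{description}
\item Brillinger, D. R. (1969). The calculation of cumulants via conditioning. \emph{Annals of the Institute of Statistical Mathematics} 21, 215-218.
\item Cai, T. T. and Zhang, A. (2015). ROP: matrix recovery via rank-one projections. \emph{Annals of Statistics} 43, 102-138.
\item Carpentier, A. and Nickl, R. (2015). On signal detection and confidence sets for low rank inference problems. \emph{Electronic Journal of Statistics} 9, 2675-2688.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
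\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13-30.
\item Hung, H. and Jou, Z. Y. (2019). A low rank-based estimation-testing procedure for matrix-covariate regression. \emph{Statistica Sinica} 29, 1025-1046. arXiv:1607.02957.
\item Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} 4, 1476-1526.
\item Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Information and Inference} 11, 1389-1456.
\item Lin, X., Lee, S., Christiani, D. C., and Lin, X. (2013). Test for interactions between a genetic marker set and environment in generalized linear models. \emph{Biostatistics} 14, 667-681.
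\item Molenaar, P. C. M. and Boomsma, D. I. (1987). Application of nonlinear factor analysis to genotype-environment interaction. \emph{Behavior Genetics} 17, 71-80.
\item Par\'e, G., Cook, N. R., Ridker, P. M., and Chasman, D. I. (2010). On the use of variance per genotype as a tool to identify quantitative trait interaction effects. \emph{PLoS Genetics} 6, e1000981.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability} 18, no.~82.
\item Struchalin, M. V., Dehghan, A., Witteman, J. C. M., van Duijn, C., and Aulchenko, Y. S. (2010). Variance heterogeneity analysis for detection of potentially interacting genetic loci: method and its limitations. \emph{BMC Genetics} 11, 92.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{description}

\appendix
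\section{Appendix}

Throughout, $\beta>0$ is a constant chosen small in terms of $\alpha$, and other constants may depend on it. We write $\langle A,B\rangle=\tr(A^TB)$, and $\|\cdot\|_{\psi_a}$ for the Orlicz (quasi-)norm of $e^{x^a}-1$. A variable $X$ has \emph{proxy} $s$ if $\E e^{\lambda X}\le e^{\lambda^2s/2}$ for all $\lambda$. In that case
\begin{equation}\label{square}
\E e^{\lambda X^2/2}\le(1-\lambda s)^{-1/2},\qquad 0\le\lambda<1/s.
\end{equation}
We use three known facts.
\begin{itemize}
\item[(F1)] If $X$ has independent coordinates with proxy $K^2$, then $\|X^TAX-\E X^TAX\|_{\psi_1}\le C\|A\|_F$ (Rudelson and Vershynin, 2013).
\item[(F2)] The average of $m$ independent centered variables with $\psi_{1/3}$-norm at most $1$ exceeds $C(\sqrt{x/m}+x^3/m)$ in absolute value with probability at most $2e^{-x}$ (Kuchibhotla and Chakrabortty, 2022, Theorem~3.1). For $x\le Cm^{1/5}$, this threshold is at most $C\sqrt{x/m}$.
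\item[(F3)] Let $N=(G_i^TG_{i'}/p)_{i,i'\le n}-I_n$. If $p\ge n$, then $\|N\|_\op\le C\sqrt{n/p}$ with probability at least $1-\beta$ (Vershynin, 2018, Theorem~4.6.1).
\end{itemize}

\subsection{Proof of Theorem~\ref{thm.test}}

\paragraph{Removing main effects.}
By equivariance, take $\gamma=0$ and $\Var(Y)=1$. By (F1), $\|Y\|_{\psi_1}\le C$. By (F2), a union bound and Markov's inequality, the following hold together with probability at least $1-\beta$: $\widehat s^2\in[1/2,2]$; $|\bar Y|\le C/\sqrt n$; every unthresholded coefficient has error at most $C\mu$; and the squared errors of those of $E$ sum to at most $Cq/n$. For $C_1$ large, each thresholded coefficient then lies between zero and its true value, within $C\mu$ of the latter.

Condition on such a part $0$. On parts $1$ and $2$,
\[
W=a_0+a^TG+b^TE+G^T\Theta E+\sigma'\varepsilon,
\]
where $t:=\|\Theta\|_F^2\in[h/2,2h]$ and
\begin{equation}\label{resid}
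|a_0|,\ |a|,\ \sigma'\le C,\qquad
\|a\|_\infty,\ \|b\|_\infty\le C\mu,\qquad
|b|^2\le C\min(1,q/n).
\end{equation}
Put $B=\Theta^T\Theta$ and $R_j=(\Theta\Theta^T)_{jj}$. The rank assumption gives $\|B\|_F^2\ge t^2/r$.

\begin{lem}\label{lem.cum}
Under (\ref{resid}), with $\varepsilon$ normal,
\[
\kappa_4(W)\ge5\|B\|_F^2-C\Big(\sum_jR_j^2+\sum_kB_{kk}^2\Big)-C\mu^{4/3}.
\]
\end{lem}

\begin{proof}
We may drop $a_0+\sigma'\varepsilon$. Let $w=a+\Theta E$. Given $E$, the first four cumulants of $W$ are
\[
U_1=b^TE,\quad U_2=|w|^2,\quad
U_3=\sum_j\kappa_3(g_j)w_j^3,\quad U_4=\sum_j\kappa_4(g_j)w_j^4 .
\]
The law of total cumulance (Brillinger, 1969) gives
\[
\kappa_4(W)=\kappa_4(U_1)+6\Cov(U_1^2,U_2)+3\Var(U_2)+4\E(U_1U_3)+\E U_4.
\]
Write $\mathcal O$ for any term bounded in absolute value by $C(\mu^2+\mu\|\Theta\|_\op)$. We have $\kappa_4(U_1)=\sum_k\kappa_4(e_k)b_k^4=\mathcal O$ and $|\E U_4|\le C\sum_j(a_j^4+R_j^2)$. The off-diagonal quadratic part of $U_2$ is orthogonal to the rest, so
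\[
\Var(U_2)\ge2\|B\|_F^2-2\sum_kB_{kk}^2.
\]
Direct expansion gives
\begin{align*}
\Cov(U_1^2,U_2)&=2|\Theta b|^2+\sum_kb_k^2\{2\kappa_3(e_k)(\Theta^Ta)_k+\kappa_4(e_k)B_{kk}\},\\
\E(U_1w_j^3)&=3(R_j+a_j^2)(\Theta b)_j+\sum_kb_k\{3a_j\kappa_3(e_k)\Theta_{jk}^2+\kappa_4(e_k)\Theta_{jk}^3\}.
\end{align*}
By (\ref{resid}), the Cauchy--Schwarz inequality and $|\Theta_{jk}|\le\|\Theta\|_\op$,
\begin{align*}
6\Cov(U_1^2,U_2)+4\E(U_1U_3)
&=12\sum_j\{(\Theta b)_j^2+\kappa_3(g_j)R_j(\Theta b)_j\}+\mathcal O\\
&\ge-C\sum_jR_j^2+\mathcal O.
\end{align*}
Finally, $\|\Theta\|_\op^4\le\|B\|_F^2$ and $\mu\le1$. Young's inequality therefore bounds the sum of all the $\mathcal O$ terms by $\|B\|_F^2+C\mu^{4/3}$.
\end{proof}

\paragraph{Type-I error.}
The polynomial $x^{[2]}$ is orthogonal to $1$ and $x$, and $\E(x^{[2]}x^2)=1$. The quadratic part of $\E(W^2\mid E)$ is $E^T(bb^T+B)E$. Hence
\begin{equation}\label{means}
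\begin{aligned}
\E(WGE^T)&=\Theta,&
\E(W^2e_ke_{k'})&=2(b_kb_{k'}+B_{kk'})\quad(k\ne k'),\\
\E(W^2e_k^{[2]})&=b_k^2+B_{kk},\quad&
\E(W^2g_j^{[2]})&=a_j^2+R_j.
\end{aligned}
\end{equation}
For every feature and every unit vector $u$, the variable $u^T\Phi$ is a product of at most three variables of bounded $\psi_1$-norm. Thus $\|u^T\Phi\|_{\psi_{1/3}}\le C$.

Under $H_0$, (\ref{resid}) and (\ref{means}) give $|\E\Phi|\le C/\sqrt n$ for every feature. For the binary variance feature, this uses $q\le\sqrt n$. Given part $1$, (F2) shows that each feature rejects with probability at most $\beta e^{-L}$ if $C_2$ is large. These bounds sum to at most $3\beta$.

Since $\E W^8\le C$, the sample fourth cumulant is within $C/\sqrt n$ of $\kappa_4(W)$ with probability at least $1-\beta$. Under $H_0$, $|\kappa_4(W)|\le C\mu^2\le C/\sqrt n$. This proves the type-I error bound.

\paragraph{Power.}
Let $\Phi$ have dimension $D$ and mean $\theta$. We claim that it rejects with probability at least $1-\beta$ if
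\begin{equation}\label{power}
|\theta|^2\ge C'(\sqrt{DL}+L)/n
\end{equation}
for a large constant $C'$. By Chebyshev's inequality, with that probability,
\[
\theta^T\bar\Phi_1\ge\frac{|\theta|^2}2,\qquad
|\bar\Phi_1|\le|\theta|+C\sqrt{\frac Dn},\qquad
T(\Phi)\ge\frac{\theta^T\bar\Phi_1}{|\bar\Phi_1|}-\frac C{\sqrt n}.
\]
Then $T(\Phi)\ge c\min\{|\theta|,|\theta|^2\sqrt{n/D}\}-C/\sqrt n>C_2\sqrt{L/n}$, as claimed.

In case (a), the score feature satisfies (\ref{power}). In case (b), the variance feature does, since $\theta\ge t/\sqrt q$ and $D=1$.

In case (c), if some $B_{kk}\ge t/(2r)$, its hub feature satisfies (\ref{power}). Otherwise $\sum_kB_{kk}^2\le t^2/(2r)$, so the off-diagonal part of $B$ has squared norm at least $t^2/(2r)$. The variance feature then has $|\theta|\ge t/\sqrt r-C/\sqrt n$ and $D\le q^2$, so it satisfies (\ref{power}).

In case (d), note that $r^{-1/2}n^{-1/4}\ge\mu\ge\mu^2$, so $t/r$ is at least a large multiple of $\mu+(H_E+H_G)/r$. Fix a small constant $c_1$. If some $R_j$ or $B_{kk}$ is at least $c_1t/r$, its hub feature satisfies (\ref{power}), provided that the constant in (d) is large. Otherwise
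\[
\sum_jR_j^2+\sum_kB_{kk}^2\le2c_1t^2/r.
\]
Lemma~\ref{lem.cum} and $\mu^{4/3}\le n^{-1/2}$ then give $\kappa_4(W)\ge4t^2/r-C/\sqrt n$, and the cumulant rejects with probability at least $1-\beta$.

Normality of $\varepsilon$ was used only for the cumulant, which proves the last assertion.\qed

\subsection{Tools for the lower bounds}

In each proof below, $t$ is $\delta$ times the claimed rate. The constant $\delta$ is chosen last, and $c,C$ do not depend on it. Two laws are called \emph{close} if their total variation distance can be made arbitrarily small, uniformly in $(n,p,q,r)$, by choosing first $\beta$ and then $\delta$ small.

To prove $h_r^*\ge ct$, it suffices to find a prior that gives probability at least $1-C_0\beta$ to $\{\rank(\eta)\le r,\ h\ge ct\}$, with $C_0$ absolute, and whose mixture is close to a mixture of null laws. We use two standard bounds. First, if $\mathcal L$ is a likelihood ratio and $0\le\widetilde{\mathcal L}\le\mathcal L$, then
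\begin{equation}\label{trunc}
\E_0\widetilde{\mathcal L}\ge1-x,\quad \E_0\widetilde{\mathcal L}^2\le1+x
\quad\Longrightarrow\quad \E_0|\mathcal L-1|\le x+\sqrt{3x}.
\end{equation}
Second, by Pinsker's inequality, if $\Sigma,\Sigma'\succeq I/2$, then
\begin{equation}\label{tv}
{\rm TV}\{N(0,\Sigma),N(0,\Sigma')\}\le C\|\Sigma-\Sigma'\|_F.
\end{equation}

We remove skewness by \emph{pairing}. For two markers $x,x'$, continuity gives an angle $\vartheta$ for which $x\cos\vartheta+x'\sin\vartheta$ has third moment zero. From $d$ markers we thus obtain $\lfloor d/2\rfloor$ markers that satisfy (A1) and have zero third moments. An interaction among the new markers is an interaction among the original ones, with the same rank and Frobenius norm.

The following is a form of Lindeberg's replacement argument.

\begin{lem}\label{lem.lind}
Let $x_j$ satisfy (A1) and have zero third moments, let $z_j$ be independent standard normal variables, and let $y_j\in\mathbb R^2$ be fixed. For smooth $F$, put $\mathcal D=|\E F(\sum x_jy_j)-\E F(\sum z_jy_j)|$.
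\begin{itemize}
\item[(a)] If the fourth derivatives of $F$ at $w$ are bounded by $Ce^{|w|^2}$, and $\sum|y_j|^2$ is below a small constant, then $\mathcal D\le C\sum|y_j|^4$.
\item[(b)] If they are bounded by $Ce^{2|w|}$, then $\mathcal D\le C\exp(C\sum|y_j|^2)\sum|y_j|^4$.
\end{itemize}
\end{lem}

\begin{proof}
Replace one variable at a time, and expand to third order around the sum $Z_j$ of the other terms. The first three moments agree. In (a), the remainder is at most
\[
C|y_j|^4\,\E\big(x_j^4e^{2x_j^2|y_j|^2}\big)\,\E e^{2|Z_j|^2},
\]
plus the same expression with $z_j$. In (b), the two expectations become $\E(x_j^4e^{2|x_j||y_j|})$ and $\E e^{2|Z_j|}$. Each coordinate of $Z_j$ has proxy $K^2\sum|y_j|^2$, and both bounds follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.diffuse}}

Put $\bar s=|E|^2/q$ and $\tau=1+t\bar s$. Let $Q_t$ be the law of $n$ independent subjects with $Y\mid(G,E)\sim N(0,\tau)$.

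\begin{lem}\label{lem.het}
Let $2r\le p$, $r\le q\le p$, and
\[
t\le\delta\min\{1,\ \sqrt{pq}/n,\ \sqrt{rq/n},\ \sqrt r\,n^{-1/4}\}.
\]
There is a prior on $\{\rank(\eta)\le r,\ \|\eta\|_F^2=t\}$ under which the mixture of the models $Y=G^T\eta E+\varepsilon$ is close to $Q_t$.
\end{lem}

\begin{proof}
\emph{The prior.} Pair the markers of $G$ and keep $r\lfloor p/(2r)\rfloor\ge p/4$ of the new ones. Call this number $p$ again, which changes only constants. We use a block prior like that of Carpentier and Nickl (2015). Divide the $p$ coordinates into $r$ equal blocks. Let $u_l$ have entries $\pm\sqrt{r/p}$ on block $l$ and zero elsewhere, and let $v_l\in\{\pm q^{-1/2}\}^q$. All signs are independent and uniform. Set
\[
\eta=\sqrt{\frac tr}\sum_{l=1}^ru_lv_l^T,\qquad
B=\frac1r\sum_lv_lv_l^T,\qquad s=E^TBE,\qquad D=s-\bar s.
\]
Then $\|\eta\|_F^2=t$, and $B-I/q$ has zero diagonal.

\emph{Truncation.} Since $\E\|B\|_F^2\le2/r$, we have $\|B\|_F^2\le C/r$ with prior probability at least $1-\beta$. Call such a draw good. For a good draw and a small constant $c_0$, (F1) and Markov's inequality for eighth moments give
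\begin{equation}\label{tail}
P(ts>c_0\text{ or }t\bar s>c_0)\le Ct^8/r^4.
\end{equation}
Define $\widetilde{\mathcal L}$ from the mixture likelihood ratio against $Q_t$ by keeping only good draws for which $ts,t\bar s\le c_0$ for all subjects. Then $\E_{Q_t}\widetilde{\mathcal L}\ge1-\beta-C\delta^4$.

Let primes denote an independent draw, and put $x=G^T\eta E$ and $x'=G^T\eta'E$. The second moment of $\widetilde{\mathcal L}$ is the prior expectation of $\Lambda^n$ over good pairs, where
\[
\Lambda=\E\{1_{\mathcal A}F(x,x')\},\qquad
\mathcal A=\{ts,\ ts',\ t\bar s\le c_0\}.
\]
Here, with $\phi_\tau$ the $N(0,\tau)$ density,
\begin{align*}
F(x,x')&=\int\frac{\phi_1(y-x)\phi_1(y-x')}{\phi_\tau(y)}\,dy\\
&=\frac{\tau}{\sqrt{2\tau-1}}
\exp\Big\{\frac{2\tau xx'-(\tau-1)(x^2+x'^2)}{2(2\tau-1)}\Big\}.
\end{align*}

\emph{One subject.} Fix $E\in\mathcal A$. Then $(x,x')=\sum_jg_jy_j$ with $\sum|y_j|^2=t(s+s')\le2c_0$. The exponent in $F$ is at most $(x^2+x'^2)/2$, so Lemma~\ref{lem.lind}(a) applies. After averaging over $E$, replacing $G$ by a normal vector costs at most $C\,\E\sum|y_j|^4\le Ct^2/p$.

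For normal $G$, the pair $(x,x')$ is conditionally normal with variances $ts,ts'$ and covariance $tw$, where
\[
w=\frac1r\sum_la_l(v_l^TE)(v_l'^TE),\qquad a_l=u_l^Tu_l'.
\]
A two-dimensional Gaussian integral gives
\[
\E\{F(x,x')\mid E\}=\big\{(1-tw/\tau)^2-t^2DD'/\tau^2\big\}^{-1/2}.
\]
On $\mathcal A$ we have $|tw|,|tD|,|tD'|\le c_0$, so this is at most
\[
1+tw/\tau+t^2DD'/(2\tau^2)+Ct^2w^2+Ct^4D^2D'^2.
\]
By (F1), $\E D^2D'^2\le C/r^2$. By (\ref{tail}) and the Cauchy--Schwarz inequality, removing $1_{\mathcal A}$ from the two signed terms costs at most $Ct^4/r^2$. Therefore
\[
\Lambda\le1+J_1+J_2+J_3+C(t^2/p+t^4/r^2),
\]
where, with expectations over $E$ only,
\[
J_1=t\,\E(w/\tau),\qquad J_2=\tfrac12t^2\,\E(DD'/\tau^2),\qquad J_3=Ct^2\,\E w^2.
\]
Our bound on $t$ gives $n(t^2/p+t^4/r^2)\le C\delta^2$.

\emph{Averaging over the prior.} The $a_l$ are independent, have proxy $r/p$, and are independent of all $v_l,v_l'$.

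First, $J_1=(t/r)\sum_la_lv_l^TPv_l'$, where $0\preceq P=\E(EE^T/\tau)\preceq I$. The variables $v_l^TPv_l'$ are independent with proxy $1/q$. Integrating the $a_l$ and using (\ref{square}),
\[
\E e^{3nJ_1}\le\{1-9n^2t^2/(rpq)\}^{-r/2}\le e^{C\delta^2}.
\]

Second, fix a good $B'$. On symmetric matrices $X$ with zero diagonal, $\E(E^TXE)^2=2\|X\|_F^2$. Hence the linear map $X\mapsto\E\{(E^TXE)D'/\tau^2\}$ equals $\langle X,P'\rangle$ for a symmetric $P'$ with zero diagonal and $\|P'\|_F\le2\|B'\|_F\le C/\sqrt r$. Thus $J_2=t^2(2r)^{-1}\sum_lv_l^TP'v_l$. The summands are independent and centered, with $\psi_1$-norm at most $C/(q\sqrt r)$ by (F1). It follows that
\[
\E(e^{3nJ_2}\mid B')\le\exp\{Cn^2t^4/(rq)^2\}\le e^{C\delta^4}.
\]

Third, $J_3=Ct^2a^T\Gamma a$, where $\Gamma\succeq0$ depends only on the $v_l,v_l'$, and
\[
\tr\Gamma=r^{-2}\sum_l\E\{(v_l^TE)^2(v_l'^TE)^2\}\le C/r.
\]
Jensen's inequality over the eigenvectors of $\Gamma$, followed by (\ref{square}), gives
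\[
\E e^{3nJ_3}\le(1-Cnt^2/p)^{-1/2}\le e^{C\delta^2}.
\]

Since $0\le\Lambda\le e^{\Lambda-1}$, H\"older's inequality yields $\E_{Q_t}\widetilde{\mathcal L}^2\le e^{C\delta^2}$. Now apply (\ref{trunc}).
\end{proof}

To prove the proposition, use Lemma~\ref{lem.het} with rank $r'=\max(1,\lfloor r/2\rfloor)\ge r/3$.

Suppose first that $E$ is non-binary or $r=1$, so that $t\le\delta\sqrt{q/n}$. The Kullback--Leibler divergence of $Q_t$ from the null model $Y\sim N(0,1+t)$ is at most $Cnt^2\Var(\bar s)\le C\delta^2$. Under the prior, $h=t/(1+t)$. This proves the claim in this case.

Now let $E$ be binary and $r\ge2$. Then $e_k^2=1+\kappa_3(e_k)e_k$, so $z:=\bar s-1=m^TE$ for a vector with $|m|\le C/\sqrt q$. Draw one independent $u_0\sim N(0,I_p/p)$, and add
\[
(u_0^TG_i)(1-tz_i/2)
\]
to the response of each subject $i$. Applying this operation to both laws in Lemma~\ref{lem.het} cannot increase their distance.

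The first law becomes a mixture of models~(\ref{model}) with interaction matrix $\eta-tu_0m^T/2$, of rank at most $r'+1\le r$. With probability at least $1-\beta$ we have $|u_0|\le C$, and then $h\ge ct$.

Under the second law, the response vector given the markers is $N(0,\Sigma)$, where
\[
\Sigma_{ii'}=(1+t+tz_i)1\{i=i'\}+(I+N)_{ii'}(1-tz_i/2)(1-tz_{i'}/2)
\]
and $N$ is the matrix in (F3). The null mixture $Y=u_0^TG+\sqrt{1+t}\,\varepsilon$ has covariance $\Sigma_0=(2+t)I+N$. Both matrices dominate $I$. Their difference has entries
\[
-tz_iN_{ii}+\tfrac14t^2z_i^2(1+N_{ii})
\qquad\text{and}\qquad
N_{ii'}\{-\tfrac12t(z_i+z_{i'})+\tfrac14t^2z_iz_{i'}\}
\]
on and off the diagonal, respectively. Since $\E N_{ii'}^2\le C/p$ and $\E z_i^4\le C/q^2$,
\[
\E\|\Sigma-\Sigma_0\|_F^2\le C\{n^2t^2/(pq)+nt^4/q^2\}\le C\delta^2.
\]
The bound (\ref{tv}) completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop.hub}}

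The argument does not use $q\le p$, so it also proves the interchanged statement. Put $\ell=\ell_-(q)$ and $\nu=nt^2/(r^2p)$. Then
\begin{equation}\label{nu}
n\nu\le\delta^2\ell,\qquad r^2n\nu^2\le4\delta^4.
\end{equation}

\paragraph{The priors.}
Let $f_k={\rm sign}(e_k)$. Since $e_k$ is binary, $f_k=m_k+d_ke_k$, where $m_k=\E f_k$ and $d_k=\E|e_k|\ge(\E e_k^4)^{-1/2}\ge c$. Let $S$ be a uniform $r$-subset of $\{1,\ldots,q\}$, and put $\bar m=r^{-1}\sum_{k\in S}m_k^2$. Let $u_0,u_1,\ldots,u_q$ be independent $N(0,I_p/p)$ vectors. The null and alternative models are
\begin{align*}
Y&=\sqrt t\,u_0^TG+\sqrt{1-t}\,\varepsilon,\\
Y&=\sqrt{t/r}\sum_{k\in S}f_k\,u_k^TG+\sqrt{t(1-\bar m)}\,u_0^TG
+\sqrt{1-t(2-\bar m)}\,\varepsilon .
\end{align*}
The alternative has rank at most $r$ and $\|\eta\|_F^2=(t/r)\sum_{k\in S}d_k^2|u_k|^2$. The prior mean of $\Var(Y)$ is $1$. Hence $h\ge ct$ with prior probability at least $1-\beta$.

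Let $D_k=\diag(f_{1k},\ldots,f_{nk})$ collect $f_k$ over the subjects, and define
\[
\Delta_k=\frac tr\{D_kND_k-\E(D_kND_k\mid N)\},\qquad
\Delta_S=\sum_{k\in S}\Delta_k .
\]
Note that $\E(D_kND_k\mid N)=m_k^2N+(1-m_k^2)\diag N$. Given $S$ and the markers, the response vector is therefore centered normal with covariance
\[
\Sigma_0=I+tN\qquad\text{or}\qquad
\Sigma_0+\Delta_S+t(1-\bar m)\diag N
\]
under the null or the alternative, respectively.

Restrict to the event in (F3), which has probability at least $1-\beta$ under both laws. On this event, $tN$ and $\Delta_S$ have operator norm at most $C\delta$. Since $\E\|\diag N\|_F^2\le Cn/p\le C$, (\ref{tv}) lets us drop the diagonal term at a cost of $C\delta$.

Put $A_k=\Sigma_0^{-1/2}\Delta_k\Sigma_0^{-1/2}$ and $A_S=\sum_{k\in S}A_k$. Given the markers, the likelihood ratios for two subsets $S,S'$ have null cross moment
\begin{equation}\label{cross}
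\det(I-A_SA_{S'})^{-1/2}\le
\exp\big\{\tfrac12\langle A_S,A_{S'}\rangle+(\tr A_S^4\,\tr A_{S'}^4)^{1/2}\big\}.
\end{equation}
The inequality follows from the power series for $\log\det$, using $|\tr X^j|\le\|X\|_F^2\|X\|_\op^{j-2}$ for $j\ge2$ and $\|A_SA_{S'}\|_F^2=\tr(A_S^2A_{S'}^2)$.

\paragraph{Truncation.}
The matrix $\Delta_S$ has zero diagonal and off-diagonal entries $tN_{ii'}\Omega_{ii'}$, where
\[
\Omega_{ii'}=r^{-1}\sum_{k\in S}(f_{ik}f_{i'k}-m_k^2),
\qquad \E\Omega_{ii'}^4\le C/r^2.
\]
The matrices $N$ and $\Omega$ are independent. Expand the unrestricted expectation of $\tr\Delta_S^4$ over closed walks of length four. For a walk with four distinct vertices, the product of the entries of $N$ has mean $p^{-3}$. For each of the at most $2n^3$ other walks, its mean is at most $\E N_{12}^4\le C/p^2$. Since $p\ge n$,
\[
\E\tr\Delta_S^4\le Ct^4n^3/(r^2p^2)=Cr^2n\nu^2\le C\delta^4.
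\]
On the event in (F3), $\tr A_S^4\le C\tr\Delta_S^4$. Truncating the mixture to $\tr A_S^4\le\delta^2$ thus removes further mass at most $C\delta^2$. By (\ref{trunc}) and (\ref{cross}), it remains to prove that
\begin{equation}\label{goal}
\E\exp(\tfrac12\langle A_S,A_{S'}\rangle)\le e^{C\delta^2}
\end{equation}
for every fixed $N$ in that event. The expectation is over $E_1,\ldots,E_n$ and independent $S,S'$.

\paragraph{The second moment.}
Given $N$, the $A_k$ are independent and centered, and
\[
\|A_k\|_F^2\le C(t/r)^2\|N\|_F^2\le Cn\nu.
\]
For symmetric $X$, put $\widetilde X=\Sigma_0^{-1/2}X\Sigma_0^{-1/2}$. Flipping $f_{ik}$ changes $\langle A_k,X\rangle$ by at most $4(t/r)|N_i||\widetilde X_i|$, where the subscript denotes a row. As $|N_i|^2\le Cn/p$, the bounded differences inequality gives
\begin{equation}\label{subg}
\E e^{\langle A_k,X\rangle}\le\exp(C\nu\|X\|_F^2).
\end{equation}

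Fix $S,S'$. We have $\langle A_S,A_{S'}\rangle\le Cn\nu|S\cap S'|+Z$, where $Z$ sums $\langle A_k,A_{k'}\rangle$ over $k\in S$ and $k'\in S'$ with $k\ne k'$. If $J$ is a uniform subset of $\{1,\ldots,q\}$, then $Z=4\E_J\langle A_{S\cap J},A_{S'\setminus J}\rangle$. The two sums in this inner product are independent for fixed $J$. By Jensen's inequality and (\ref{subg}),
\[
\E e^{Z/2}\le\max_J\E\exp(Cr\nu\|A_{S\cap J}\|_F^2).
\]
Now $\E\|A_{S\cap J}\|_F^2\le Crn\nu$, and changing one $A_k$ changes this norm by at most $C\sqrt{n\nu}$. Bounded differences again gives $\E\exp\{\|A_{S\cap J}\|_F^2/(Crn\nu)\}\le2$. By Jensen's inequality and (\ref{nu}),
\[
\E e^{Z/2}\le\exp(Cr^2n\nu^2)\le e^{C\delta^4}.
\]

Finally, the moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of ${\rm Binomial}(r,r/q)$ (Hoeffding, 1963, Theorem~4). Using (\ref{nu}) and $(1+x)^a\le1+ax$ for $0\le a\le1$,
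\[
\E e^{Cn\nu|S\cap S'|}\le
\exp\Big[\frac{r^2}q\Big\{\Big(1+\frac q{r^2}\Big)^{C\delta^2}-1\Big\}\Big]\le e^{C\delta^2}.
\]
This proves (\ref{goal}).\qed

\subsection{Proofs of Theorem~\ref{thm.main} and Corollary~\ref{cor.gain}}

The upper bound follows from Theorem~\ref{thm.test}. The only case not listed there is the term $V+H_E$ when $E$ is binary and $q>\sqrt n$. In that case $V\ge\sqrt r\,n^{-1/4}$, and $H_G\le H_E$ because $\log(1+d)/d$ decreases. So part (d) applies.

For the lower bound, take $\ell=\ell_-$, and let $\rho_0$ be the minimum in Proposition~\ref{prop.diffuse}. The assumption $r\log p\le\sqrt n$ gives $r\ell_\pm(d)\le2\sqrt n$ for $d\in\{p,q\}$. Hence $H_G\le\sqrt{2r}\,n^{-1/4}$ if $q\le n$. If $p\le n$, the same bound holds for $H_E$, and also $V\ge\sqrt{pq}/n$. In all cases, therefore,
\[
\rho(\ell_-)\le C\big[\rho_0+\min(1,H_E)1\{p\ge n\}+\min(1,H_G)1\{q\ge n\}\big].
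\]
Propositions~\ref{prop.diffuse} and~\ref{prop.hub} bound each term on the right by $Ch_r^*$.

When $p\le n$, the same inequalities show that both $\rho(\ell_-)$ and $\rho(\ell_+)$ are of order $\min\{\sqrt{pq}/n,\sqrt r\,n^{-1/4}\}$. Proposition~\ref{prop.diffuse} with $r=q$ and Theorem~\ref{thm.test}(a) give $h_q^*\asymp\sqrt{pq}/n$. The corollary follows.\qed

\subsection{Proof of Theorem~\ref{thm.unknown}}

The upper bound is the last assertion of Theorem~\ref{thm.test}. For the lower bounds, we expand the likelihood ratio in Hermite polynomials, as is done for single-index models by Damian \emph{et al}.\ (2024).

Let $f(y\mid x)$ be the standard logistic density centered at $x$ in (a), and the Bernoulli mass function with logit $x$ in (b). In the second case, integrals over $y$ are sums. Both families satisfy
\begin{equation}\label{smooth}
f(y\mid x)\ge e^{-|x|}f(y\mid0),\qquad
|\partial_x^jf(y\mid x)|\le Ce^{|x|}f(y\mid0)\quad(0\le j\le4).
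\end{equation}
Pair the markers in both sets, which changes $p,q$ by bounded factors. Let $t=\delta\rho_1$ and $\eta=\sqrt t\,uv^T$, where $u,v$ are independent uniform sign vectors scaled to unit length. Under the alternative, $Y$ has conditional density $f(y\mid G^T\eta E)$. Under the null, $Y$ is independent of the markers, with density
\[
f_0(y)=\E f(y\mid\sqrt t\,z_1z_2)\ge cf(y\mid0),
\]
where $z_1,z_2$ are independent standard normal variables.

These laws belong to the stated models. In (b), $f_0$ is Bernoulli$(1/2)$ by symmetry. In (a), a standardized logistic error has $\E e^{|\varepsilon|}\le2\sqrt3/\sin\sqrt3<4$. For small $t$, the standardized version of $f_0$ also has $\E e^{|\varepsilon|}<4$. The alternative has $h=t/(t+\pi^2/3)$.

The second moment of the likelihood ratio is $\E\Lambda^n$, where
\[
\Lambda=\E F(G^T\eta E,G^T\eta'E),\qquad
F(x,x')=\int\frac{f(y\mid x)f(y\mid x')}{f_0(y)}\,dy .
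\]
By (\ref{smooth}), Lemma~\ref{lem.lind}(b) applies to $F$. Use it first for $G$ given $E$, and then for $E$ given the normal replacement of $G$. For small $t$, the exponential factors are integrable by (\ref{square}), and $\Lambda$ changes by at most $Ct^2(1/p+1/q)$.

Put $a=u^Tu'$ and $b=v^Tv'$, and let $\mathsf h_j$ be the orthonormal Hermite polynomials. For normal markers, $\Lambda=\sum_{j,k\ge0}c_{jk}a^jb^k$ with
\[
c_{jk}=\int\frac{[\E\{f(y\mid\sqrt t\,z_1z_2)\mathsf h_j(z_1)\mathsf h_k(z_2)\}]^2}{f_0(y)}\,dy\ \ge0.
\]
Here $c_{00}=1$, and $c_{10}=c_{01}=0$ by symmetry. By (\ref{smooth}), the first-order Taylor remainder of $f(y\mid x)$ at $x=0$ is at most $Cx^2e^{|x|}f(y\mid0)$. Hence $c_{11}\le Ct$, and by Bessel's inequality the remaining coefficients sum to at most $Ct^2$. For the actual markers, it follows that
\[
n(\Lambda-1)\le Cnt|ab|+Cnt^2(a^2+b^2+1/q)\le C\delta(1+pa^2+qb^2).
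\]
The variables $\sqrt p\,a$ and $\sqrt q\,b$ are independent with proxy $1$. By (\ref{square}), $\E\Lambda^n\le1+C\delta$, and (\ref{trunc}) completes the proof.\qed

\end{document}
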